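# The Slowest Source with Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent samples, the smooth min-entropy rate approaches the von Neumann entropy at a speed set by the variance of the surprise. Without side information, the slowest source of given entropy combines a unit mass with a uniform distribution (Skorski, 2017).

We ask which source is slowest when the adversary holds a quantum system of arbitrary finite dimension. Let the source have $N$ letters, conditional entropy $k$ and deficiency $\Delta=\log N-k$.

(a) We determine the largest variance up to $o(\min(k,\Delta))$, uniformly as $N\to\infty$ or $\min(k,\Delta)\to0$. In particular, the largest standard deviation is $\frac12\log N+\kappa+o(1)$ as $N\to\infty$, where $\kappa=0.1792\ldots$ is explicit. The best previous bound had $\log 2$ in place of $\kappa$.

(b) For every $N\ge2$ and $0<k<\log N$, no finite-dimensional adversary attains the supremum.

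For fixed $N$ and $\Delta\to0$ the largest variance is $(1+o(1))\Delta\log\frac1\Delta$, against $O(\Delta)$ for classical adversaries. We also give an explicit finite-length bound for high-entropy sources. The main technique is a phase estimation of the surprise, which reduces the problem to two scalar optimizations.

## 1 Introduction

Consider a source whose output $X$ takes $N$ values, and an adversary who holds a quantum system $E$ correlated with $X$. For $n$ independent copies, fixed $\epsilon\in(0,1)$ and $V(X|E)>0$, the smooth min-entropy satisfies [TH13]

$$H^\epsilon_{\min}(X^n|E^n)=nH(X|E)+\sqrt{nV(X|E)}\;\Phi^{-1}(\epsilon^2)+O(\log n).\tag{1}$$

Here $\Phi$ is the normal distribution function and $V(X|E)$ is the variance of the conditional surprise. All logarithms are natural.

A security proof typically certifies $H(X|E)$ but says nothing else about $E$, not even its dimension. The correction in (1) must therefore be taken in the worst case.

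> **(Problem)** Given $N$ and $k$, find
> $$V_N(k)=\sup\{V(X|E):\ H(X|E)=k\},$$
> where $E$ ranges over all finite-dimensional quantum systems, and find sources that approach the supremum.

### 1.1 Related works and our results

**Related works.** Holenstein and Renner [HR11] bounded the speed of convergence for classical sources in terms of the alphabet size. Skorski [Sko17] fixed the entropy as well, for sources without side information. He showed that the exponential moments of the surprise, and hence its variance, are largest for a *spike*: one heavy letter and $N-1$ equal light ones. See [HT01] for the related extremal inequalities between Rényi and Shannon entropy, and [RW15] for the largest variance without an entropy constraint.

With quantum side information, convergence bounds go back to [TCR09]. Dupuis and Fawzi [DF19] proved $V(X|E)\le\log^2(2N+1)$. The best bound we know is

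$$V(X|E)\le\log^2\big(\sqrt N+\sqrt{N-1}\big),\tag{2}$$

due to Tan and Tan [TT26] and to Ben-Shahar, Morag, Englund and Sulimany [BMES26]. It uses only two exponential moments of the surprise, and it does not depend on $k$.

**Our results and techniques in a nutshell.** We determine $V_N(k)$ to second order whenever the alphabet is large or the entropy is near either end of its range. Table 1 shows two special cases. The upper bound uses operator structure that the two exponential moments do not capture. The lower bound comes from sources built on a tree.

| side information | reference | largest $\sqrt V$ as $N\to\infty$ | largest $V$, for $N$ fixed and $\Delta\to0$ |
|---|---|---|---|
| none | [RW15], [Sko17] | $\frac12\log N+o(1)$ | $O(\Delta)$ |
| classical | Remark 3 | $\frac12\log N+\frac\kappa2+o(1)$ | $O(\Delta)$ |
| quantum, upper bound | [TT26], [BMES26] | $\frac12\log N+\log2+o(1)$ | $O(1)$ |
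| quantum | this paper | $\frac12\log N+\kappa+o(1)$ | $(1+o(1))\Delta\log\frac1\Delta$ |

*Table 1. Worst-case variance of the surprise. Here $\Delta=\log N-H(X|E)$ and $\kappa\approx0.1792$.*

**Applications to random number generators.** The running example of [Sko17] is a generator of bytes with $0.997$ bits of entropy per bit, so $N=256$ and $\Delta\approx0.0166$. Against a classical adversary the variance is below $0.13$ (Remark 3). A quantum adversary can push it above $0.18$, using the dual of a spike (Lemma 1). So classical high-entropy estimates fail against quantum adversaries.

Most of the gain from high entropy survives, however. Theorem 3 with $c=15$ gives a finite-length bound with variance parameter below $0.31$, whereas (2) gives about $12$.

**Applications to continuity of entropy.** Our results also cover $V(A|B)$ for a quantum system $A$ of dimension $d$. The argument of [TT26] bounds the change in $H(A|B)$ by $2\sup\sqrt{V(A|B)}$ times the angular distance between the states. For large $d$, Corollary 1 lowers this coefficient from $2(\log d+\log 2)+o(1)$ to $2(\log d+\kappa)+o(1)$.

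**Our results in detail.** The function

$$\varphi(q)=q\log(1+1/q)-\log(1+q),\qquad q\ge0,$$

has a unique maximizer $q_*\approx0.2550$, the root of $(1+q)\log(1+1/q)=2$. Put

$$\kappa=\varphi(q_*)\approx0.1792,\qquad p_*=\frac{q_*}{1+q_*}\approx0.2032.$$

For $0<k<\log N$ write $\Delta=\log N-k$ and $m=\min(k,\Delta)$. Let $p\in(0,\frac12)$ solve $h(p)+p\log(N-1)=m$, where $h$ is the binary entropy. Set

$$L=\log\frac{N-1}{p},\qquad v=p(1-p)\log^2\frac{(N-1)(1-p)}{p}.$$

Thus $v$ is the variance for the spike of entropy $m$. Note that $L\to\infty$ whenever $N\to\infty$ or $m\to0$.

**Theorem 1 (Worst-case variance).** *For all $N\ge2$ and $0<k<\log N$,*

$$V_N(k)=\begin{cases}v+\kappa m+O(mL^{-1/3}),&p\le p_*,\\[2pt] k\Delta+\kappa\log N+O(mL^{-1/3}),&p\ge p_*,\end{cases}$$

*with an absolute implied constant.*

**Corollary 1.** (a) *As $N\to\infty$,*

$$\max_k\sqrt{V_N(k)}=\tfrac12\log N+\kappa+O\big((\log N)^{-1/3}\big).$$

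(b) *As $d\to\infty$, the supremum of $\sqrt{V(A|B)}$ over finite-dimensional states with $\dim A=d$ is $\log d+\kappa+O((\log d)^{-1/3})$.*

(c) *For fixed $N$ and $m\to0$,*

$$V_N(k)=m\Big(\log\frac{N-1}{m}+\log\log\frac1m-1+\kappa+o(1)\Big).$$

*Remark 1 (Intuitions).* For a large alphabet, a slow source either reveals $X$ almost completely or hides it almost completely. This gives the term $k\Delta$. A classical adversary gains a further $\kappa\Delta$ by blurring the revealing outcomes with a proportion $q_*$ of noise. A quantum adversary can also blur the dual source, in which $k$ and $\Delta$ change roles, and so gains another $\kappa k$. Our tree sources alternate the two operations and collect both gains.

*Remark 2 (Techniques).* We first show that the surprise of a slow source has two clusters. Sharp projections onto the clusters would disturb the adversary's state. We separate them instead with the filters of quantum phase estimation [CEMM98], which preserve both marginals on average. The gain then splits into two differences of relative entropies. By Frenkel's formula [Fre23], each difference is bounded by its commutative value.

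Unlike the classical problem, ours never has a finite solution.

**Theorem 2 (No finite adversary is slowest).** *Let $N\ge2$ and $0<k<\log N$. Every source with finite-dimensional $E$ and $H(X|E)=k$ has $V(X|E)<V_N(k)$.*

The last result is explicit and allows samples that are not identically distributed.

**Theorem 3 (Finite-length bound).** *Let $(X_i,E_i)$, $i=1,\dots,n$, be independent $N$-letter sources with finite-dimensional $E_i$ and average deficiency at most $\Delta$. For $c\ge5$ put $W=(c+2)\Delta+Nc^2e^{-c}$. Then for $0<\epsilon<1$,*

$$H^\epsilon_{\min}(X^n|E^n)\ge n(\log N-\Delta)-\sqrt{2nW\log\tfrac2{\epsilon^2}}-\tfrac c3\log\tfrac2{\epsilon^2}.$$

When $\Delta/\log N\to0$, the choice $c=L+2\log L$ gives $W=(1+o(1))V_N(\log N-\Delta)$, by Theorem 1.

### 1.2 Organization

Section 2 collects the tools. The proofs are in Section 3, except for one matrix estimate in Appendix A. Section 4 concludes.

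## 2 Preliminaries

Write $\ell=\log N$. For positive semidefinite matrices put $H(A)=-\operatorname{tr}A\log A$ and $D(A\|C)=\operatorname{tr}A(\log A-\log C)$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

### 2.1 The surprise

A *source* is a family of $N$ positive semidefinite matrices $\rho_x$ on $E$ whose sum $\sigma$ has trace one. We restrict $E$ to the support of $\sigma$ and write $\rho=\bigoplus_x\rho_x$.

Let $\sigma=\sum_\mu\mu P_\mu$ and $\rho_x=\sum_\lambda\lambda Q_{x,\lambda}$ be the spectral decompositions. Following Nussbaum and Szkoła [NS09], the *surprise* $S$ is the random variable that equals $\log(\mu/\lambda)$ with probability $\lambda\operatorname{tr}P_\mu Q_{x,\lambda}$. Its mean is $H(X|E)$ and its variance is $V(X|E)$. For a bipartite state the surprise is defined likewise, from $\rho_{AB}$ and $1_A\otimes\rho_B$.

Put $Z=\ell-S$. Since $\rho_x\sigma^{-1}\rho_x\le\rho_x$, we have

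$$\mathbb EZ=\Delta,\qquad \mathbb Ee^{Z}=N\sum_x\operatorname{tr}\rho_x^2\sigma^{-1}\le N,\qquad \mathbb Ee^{-Z}\le1.\tag{3}$$

In particular $\mathbb EZ^2\le N+1$.

The function $g(z)=e^{-z}-1+z$ is nonnegative and satisfies

$$z^2\le(2+z_+)g(z),\qquad \min(|z|,z^2)\le3g(z),\qquad z^2+|z|^3\le6g(z)\ \text{ if }z\le0.\tag{4}$$

*Remark 3 (Classical adversaries).* If $E$ is classical then $Z\le\ell$, so (3) and (4) give $V\le(2+\ell)\Delta$.

For large $N$, the spike whose light letters have total mass $r$ has deficiency $(1-r)\ell+O(1)$ and

$$\mathbb ES(S-\ell)=\ell(1-r)\varphi\big(\tfrac r{1-r}\big)+O(1).$$

Spikes maximize the variance at given entropy [Sko17], so averaging over $E$ gives $V\le k\Delta+\kappa\Delta+O(1)$. Mixing the spike $r=p_*$ with the uniform source attains this at $k=\ell/2$. This proves the second row of Table 1.

### 2.2 Duality

Part (i) below is a form of Renes's duality [Ren18].

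**Lemma 1.** (i) *Every source has a dual source whose surprise is distributed as $Z$. Its matrices have rank $\operatorname{rank}\sigma$ and sum to $\bigoplus_x\rho_x$.*

(ii) *The function $T(k)=V_N(k)-k(\ell-k)$ is concave and symmetric about $\ell/2$.*

(iii) *Let $N=d^2$. The surprise laws of bipartite states with $\dim A=d$, shifted by $\log d$, are exactly the surprise laws of $N$-letter sources.*

*Proof.* (i) Let $R$ be the block row $(\sqrt{\rho_0},\dots,\sqrt{\rho_{N-1}})$, so that $RR^*=\sigma$. Let $U=\operatorname{diag}(e^{2\pi ix/N})\otimes1$, and put $\rho'_y=U^yR^*RU^{-y}/N$. These matrices sum to $\bigoplus_x\rho_x$.

The spectral projection of $R^*R$ for the eigenvalue $\mu$ is $R^*P_\mu R/\mu$. Hence the new surprise equals $\log(N\lambda/\mu)$ with probability $\lambda\operatorname{tr}P_\mu Q_{x,\lambda}$.

(ii) $T(k)$ is the supremum of $\mathbb ES(S-\ell)$ subject to $\mathbb ES=k$. Weighted direct sums of sources mix their surprise laws, which gives concavity. Symmetry follows from (i).

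(iii) Given $\rho_{AB}$, take $\rho_x=d^{-2}U_x\rho_{AB}U_x^*$, where $U_x$ runs over the Weyl operators on $A$. Then $\sigma=\frac1d1_A\otimes\rho_B$.

Conversely, given a source, take $\sum_x\beta_x\otimes\rho_x$, where the $\beta_x$ are the Bell projections on $AA'$, and let $B=A'E$. Then $\rho_B=\frac1d1_{A'}\otimes\sigma$. In both cases the two surprises differ by $\log d$. ∎

### 2.3 Reduction to commuting matrices

We have $\varphi''(q)=(q-1)/(q(1+q)^2)$. It follows that $\varphi(\min(q,q_*))$ is a concave nondecreasing majorant of $\varphi$. Consequently

$$\Psi(a,b)=a\,\varphi\big(\min(b/a,q_*)\big),\qquad\Psi(0,b)=0,$$

is nondecreasing in both arguments.

We use Frenkel's formula [Fre23], in the form of Hirche and Tomamichel [HT24]. For positive semidefinite $A,C$ with $\operatorname{supp}A\subseteq\operatorname{supp}C$,

$$D(A\|C)=\operatorname{tr}(A-C)+\int_1^\infty\Big(\frac{\operatorname{tr}(A-tC)_+}{t}+\frac{\operatorname{tr}(C-tA)_+}{t^2}\Big)dt.$$

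**Lemma 2.** *If $A,B\ge0$ and $A+B\le C$, then*

$$D(A\|C)-D(B\|C)\le\Psi(\operatorname{tr}A,\operatorname{tr}B)+\operatorname{tr}(C-A-B).$$

*Proof.* Suppose first that $C=A+B$. Frenkel's formula gives

$$D(A\|C)=-\operatorname{tr}B+\int_0^\infty\frac{\operatorname{tr}(B-sA)_+}{(1+s)^2}ds,\qquad D(B\|C)=-\operatorname{tr}A+\int_0^\infty\frac{\operatorname{tr}(sA-B)_+}{s(1+s)^2}ds.$$

The function $s\mapsto\operatorname{tr}(B-sA)_+$ is nonnegative, convex and nonincreasing, with slope at least $-\operatorname{tr}A$. So it equals $b_\infty+\int(q-s)_+\,\nu(dq)$ for some $b_\infty\ge0$ and some measure $\nu$ on $[0,\infty)$ of mass $\operatorname{tr}A$. Then

$$\operatorname{tr}B=b_\infty+\int q\,d\nu,\qquad\operatorname{tr}(sA-B)_+=\int(s-q)_+\,d\nu.$$

Integrating in $s$ gives $D(A\|C)=-\int\log(1+q)\,d\nu$ and $D(B\|C)=-\int q\log(1+1/q)\,d\nu$. The difference is $\int\varphi\,d\nu$. By Jensen's inequality for the majorant, it is at most $\Psi(\operatorname{tr}A,\operatorname{tr}B)$.

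In general we may assume by continuity that $A+B$ is invertible. The matrix $M=\log C-\log(A+B)$ is positive semidefinite. Replacing $A+B$ by $C$ therefore increases the difference by

$$\operatorname{tr}(B-A)M\le\operatorname{tr}(A+B)M\le\operatorname{tr}(C-A-B),$$

where the last step is Klein's inequality. ∎

### 2.4 Filters

For $f:\mathbb R\to\mathbb C$ define

$$K_x[f]=\sum_{\mu,\lambda>0}f\big(\log\tfrac{N\lambda}\mu\big)\sqrt\lambda\,P_\mu Q_{x,\lambda},$$

$$\sigma[f]=\sum_xK_x[f]K_x[f]^*,\qquad\rho[f]=\bigoplus_xK_x[f]^*K_x[f].$$

Both $\sigma[f]$ and $\rho[f]$ have trace $w[f]=\mathbb E|f(Z)|^2$. Put

$$\Delta[f]=w[f]\,\ell-H(\rho[f])+H(\sigma[f]).$$

This is $w[f]$ times the deficiency of the source $(K_x[f]K_x[f]^*/w[f])_x$. Hence $0\le\Delta[f]\le w[f]\,\ell$.

**Lemma 3.** *For every $f$,*

$$\mathbb E\big[Z|f(Z)|^2\big]=\Delta[f]+D(\sigma[f]\|\sigma)-D(\rho[f]\|\rho).$$

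*If $f(z)=e^{itz}$ with $t$ real, then $\sigma[f]=\sigma$ and $\rho[f]=\rho$.*

*Proof.* By definition, the left side equals $w[f]\,\ell+\operatorname{tr}\rho[f]\log\rho-\operatorname{tr}\sigma[f]\log\sigma$. This rearranges to the right side. For $f(z)=e^{itz}$ we have $K_x[f]=N^{it}\sigma^{-it}\rho_x^{1/2+it}$. ∎

The next estimate is needed only for small alphabets. It is proved in Appendix A.

**Lemma 4.** *For $s>0$ and $\chi(z)=se^z/(1+se^z)$,*

$$\Big\|N^{-1/2}\sum_xK_x[\chi]\Big\|_2\le s+4\sqrt{Ns}\,(N\Delta)^{1/4}.$$

## 3 Main Result

### 3.1 Maximizing the variance under an entropy constraint

*Proof of Theorem 1.* All implied constants are absolute. If $L$ is bounded, then so are $N$, $1/m$ and $V_N(k)$, and there is nothing to prove. So assume that $L$ is large, and put $\delta=L^{-1/3}$.

By duality we may assume $\mathbb EZ=\Delta=m$. We will use

$$m=pL-(1-p)\log(1-p)=pL+O(p),\qquad Ne^{-L}\le2p.$$

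Write

$$V(X|E)=m(L-m)+L\Theta,\qquad\Theta=\mathbb E[Z(Z-L)]/L.$$

For $w\in[p/2,3p/2]$ define $\Gamma(w)=w\log p+\Psi(w,1-w)+\Psi(1-w,w)$. Explicitly,

$$\Gamma(w)=\begin{cases}w\log(p/w)+\kappa w+(1-w)\log(1-w),&w\le p_*,\\ w\log p+\kappa,&w\ge p_*.\end{cases}$$

On this interval $\Gamma$ is $O(1)$-Lipschitz. Also $\Gamma(p)\ge\kappa p+(1-p)\log(1-p)\ge-p$.

It suffices to prove

$$\sup\Theta=\Gamma(p)+O(p\delta).\tag{5}$$

Indeed, the surprise of the spike equals $L$ with probability $p$, and $-\log(1-p)$ otherwise. Hence

$$v=m(L-m)+L(1-p)\log(1-p)+O(p^2),$$

and (5) gives the case $p\le p_*$. For $p\ge p_*$ we have $L+\log p=\ell+O(1/N)$ and $pL=m+O(1)$. So $m(L-m)+L\Gamma(p)=m(\ell-m)+\kappa\ell+O(1)$, which gives the other case.

**Upper bound.** We may assume $\Theta\ge-p$. Put $Y=\min(Z,L-Z)$ and $w=\Pr[Z>L/2]$.

**Claim 1 (The surprise has two clusters).** *We have $\mathbb Eg(Y)\le9p$ and $w=p+O(p/L)$.*

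*Proof of Claim.* Let $\gamma=1-\mathbb Ee^{-Z}\ge0$. Then $\mathbb Eg(Z)=m-\gamma$, and so $\Theta+\gamma=\mathbb E[Z^2/L-g(Z)]$.

For $z\le L/2$, (4) gives $z^2/L\le\frac23g(z)$. For $z>L/2$ and $y=L-z$,

$$z^2/L-g(z)\le y^2/L-g(y)+e^{-y}\le-\tfrac13g(y)+e^{z-L}.$$

By (3), it follows that $\Theta+\gamma+\frac13\mathbb Eg(Y)\le2p$. Hence $\gamma\le3p$ and $\mathbb Eg(Y)\le9p$.

Next, $w\le m/g(L/2)=O(p)$, and

$$m-Lw=\mathbb E[Z;Z\le L/2]-\mathbb E[Y;Z>L/2].$$

The first term equals $\mathbb E[g(Z);Z\le L/2]+\gamma-\mathbb E[1-e^{-Z};Z>L/2]$, which is $O(p)$. The second is $O(p)$ because $|Y|\le1+3g(Y)$. ∎

Choose an even integer $r\in[L^{1/3},L^{1/3}+2]$, and put

$$u(z)=\frac1r\sum_{t=0}^{r-1}e^{i\pi tz/L},\qquad F(z)=|u(z)|^2=\frac{\sin^2(r\pi z/2L)}{r^2\sin^2(\pi z/2L)}.$$

The $r$ filters $u(z-2Lj/r)$, $0\le j<r$, are the discrete Fourier transform of the filters $e^{i\pi tz/L}$. By Parseval's identity and Lemma 3, their matrices $\sigma[\cdot]$ sum to $\sigma$ and their matrices $\rho[\cdot]$ sum to $\rho$. Their squared moduli sum to $1$.

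We keep two of them, $f_0(z)=u(z)$ and $f_1(z)=u(z-L)$, and write $w_j=w[f_j]$. Then

$$\sigma[f_0]+\sigma[f_1]\le\sigma,\qquad\rho[f_0]+\rho[f_1]\le\rho.\tag{6}$$

Let $\zeta(y)=\min(1,(ry/L)^2)$. The series for $u$ gives

$$F(y-L)\le1-F(y)\le\zeta(y),\qquad|1-u(y)|^2\le4\zeta(y).$$

By (4) and Claim 1, $\mathbb E\zeta(Y)\le(3r/L)\,\mathbb Eg(Y)=O(p\delta^2)$. Therefore

$$w_1=p+O(p\delta^2),\qquad1-w_0-w_1=O(p\delta^2),\qquad\mathbb E\big|f_1(Z)-\mathbf 1_{Z>L/2}\big|^2=O(p\delta^2).\tag{7}$$

**Claim 2 (The filters capture the objective).** *We have*

$$\Theta\le\mathbb E[(Z-L)F(Z-L)]-\mathbb E[ZF(Z)]+O(p\delta).$$

*Proof of Claim.* The difference between $\Theta$ and the two main terms is $\mathbb ER(Z)$, where

$$R(y)=y^2/L-y(1-F(y))+(L-y)F(y-L).$$

Since $R(L-y)=R(y)$, Claim 1 reduces the task to showing $R(y)\le O(\delta)g(y)$ for $y\le L/2$.

For $y<0$ we have $R(y)\le y^2/L+(L+2|y|)(ry/L)^2$, and (4) applies.

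Let $0\le y\le L/2$. As $r$ is even, $F(y-L)\le2\min(1/r,\pi y/2L)^2$. So the last term of $R$ is at most $\frac5r\min(y,y^2)$. For the first two terms there are two cases.

- If $y\le2L/r$, they sum to at most $y^2/L\le\frac2r\min(y,y^2)$.
- If $y>2L/r$, then $F(y)\le(L/ry)^2\le\frac14$, and their sum is negative.

Now apply (4) again. ∎

**Claim 3 (The upper cluster sees only $N-1$ letters).** *We have $\Delta[f_1]\le w_1\log(N-1)+O(p\delta)$.*

*Proof of Claim.* If $N\ge L$, this follows from $\Delta[f_1]\le w_1\ell$. So let $N<L$. Then $e^{-L}\le p\le Le^{-L}$.

Take $\chi$ from Lemma 4 with $s=e^{-4L/5}$. We first check that

$$\mathbb E\big|\chi(Z)-\mathbf 1_{Z>L/2}\big|^2=O(p\delta^2).\tag{8}$$

- The range $Z\le L/2$ contributes at most $s^2e^{L/2}\,\mathbb Ee^Z\le2pe^{-L/10}$.
- The range $L/2<Z<9L/10$ has probability $O(p/L)$, by Claim 1.
- The range $Z\ge9L/10$ contributes at most $we^{-L/5}$.

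By Cauchy–Schwarz, $\|N^{-1/2}\sum_xK_x[f]\|_2^2\le\mathbb E|f(Z)|^2$ for every $f$. Apply this to $f=f_1-\chi$, using (7) and (8). The square of the bound in Lemma 4 is $O(L^{5/2}e^{-13L/10})=O(p\delta^2)$. Writing $K_x=K_x[f_1]$, we obtain

$$\eta:=\frac1{Nw_1}\Big\|\sum_xK_x\Big\|_2^2=O(\delta^2).$$

The block matrix $G=(K_x^*K_y/w_1)_{x,y}$ has the same nonzero spectrum as $\sigma[f_1]/w_1$. Its block diagonal is $G'=\rho[f_1]/w_1$. Hence $D(G\|G')=\ell-\Delta[f_1]/w_1$.

Now measure the projection onto the uniform superposition of the block indices. It succeeds with probability $\eta$ on $G$ and $1/N$ on $G'$. By data processing,

$$D(G\|G')\ge\eta\log(N\eta)+(1-\eta)\log\frac{N(1-\eta)}{N-1}\ge\log\frac N{N-1}-h(\eta).$$

Since $h(\eta)=O(\delta)$, the claim follows. ∎

By Claim 2 and Lemma 3,

$$\begin{aligned}\Theta\le{}&\Delta[f_1]-Lw_1-\Delta[f_0]+\big[D(\sigma[f_1]\|\sigma)-D(\sigma[f_0]\|\sigma)\big]\\&+\big[D(\rho[f_0]\|\rho)-D(\rho[f_1]\|\rho)\big]+O(p\delta).\end{aligned}$$

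We have $\Delta[f_0]\ge0$, and Claim 3 gives $\Delta[f_1]-Lw_1\le w_1\log p+O(p\delta)$. Apply Lemma 2 to both brackets, using (6) and (7). Since $w_0\le1-w_1$, we get

$$\Theta\le w_1\log p+\Psi(w_1,w_0)+\Psi(w_0,w_1)+O(p\delta)\le\Gamma(w_1)+O(p\delta)=\Gamma(p)+O(p\delta).$$

**Lower bound.** We construct surprise laws that depend continuously on $w\in[p/2,3p/2]$ and satisfy

$$\mathbb EZ=wL+O(p),\qquad\Theta=\Gamma(w)+O(p/L).\tag{9}$$

By the intermediate value theorem, some $w=p+O(p/L)$ then gives $\mathbb EZ=m$. This proves the lower bound in (5).

The laws will belong to sources, or will be limits of laws of sources with convergent moments. Limits are enough, because $V_N$ is continuous on $(0,\ell)$ by Lemma 1(ii).

**Claim 4 (Tree sources).** *If $N\ge L$, such laws exist.*

*Proof of Claim.* We build spaces $E_j$ of dimension $d_j$, carrying projections $\Pi_{j,x}$ with $\sum_x\Pi_{j,x}=\alpha_j1$. The recursion is the reflection construction for sums of projections [KRS02]. Start from $E_0=\mathbb C$, $\Pi_{0,x}=1$ and $\alpha_0=N$.

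Given level $j$, let $\iota_x$ map $y\in E_j$ to $\Pi_{j,x}y$ in the $x$-th summand of $\bigoplus_x\operatorname{ran}\Pi_{j,x}$. The map $J=\alpha_j^{-1/2}\sum_x\iota_x$ is an isometry. Let $E_{j+1}$ be the orthogonal complement of its range, so that $d_{j+1}=(\alpha_j-1)d_j$. Put

$$T_{j,x}=\sqrt{\tfrac{\alpha_j}{\alpha_j-1}}\,(1-JJ^*)\iota_x:\ E_j\to E_{j+1}.$$

Then

$$T_{j,x}^*T_{j,x}=\Pi_{j,x},\qquad\sum_xT_{j,x}=0,\qquad\sum_xT_{j,x}T_{j,x}^*=\tfrac{\alpha_j}{\alpha_j-1}1.$$

Set $\Pi_{j+1,x}=1-T_{j,x}T_{j,x}^*$, so that $\alpha_{j+1}=N-\alpha_j/(\alpha_j-1)$. Since $N\ge4$, induction gives $N-2\le\alpha_j\le N$.

Take nonnegative weights $a_j,b_j$, finitely many of them nonzero, with total $1$. On $\bigoplus_jE_j$ define

$$\rho_x=\sum_j\frac{R_{j,x}R_{j,x}^*}{\alpha_jd_j},\qquad R_{j,x}=\sqrt{b_j}\,\Pi_{j,x}+\sqrt{a_j}\,T_{j,x}.$$

The summands have orthogonal ranges, and the $j$-th has the single nonzero eigenvalue $(a_j+b_j)/(\alpha_jd_j)$. The cross terms cancel in $\sum_x\rho_x$, so $\sigma$ equals $(b_j+a_{j-1})/d_j$ on $E_j$, where $a_{-1}=0$. Thus

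$$Z=\begin{cases}\log\frac N{\alpha_j}+\log\frac{a_j+b_j}{b_j+a_{j-1}}&\text{with probability }b_j,\\[4pt]\log\frac{N(\alpha_j-1)}{\alpha_j}+\log\frac{a_j+b_j}{b_{j+1}+a_j}&\text{with probability }a_j.\end{cases}$$

Let $q=\min(q_*,w/(1-w))$. We use the direct sum of two trees, both obeying $b_{j+1}=q_*a_j$ and $a_{j+1}=qb_{j+1}$.

- The first starts from $b_0=1-w-q_*w$ and $a_0=qb_0$.
- The second starts from $b_0=0$ and $a_0=w-q(1-w)$.

Together the $a$-weights sum to $w$ and the $b$-weights to $1-w$. Truncating at a growing depth and normalizing gives sources with uniformly bounded $Z$, whose laws converge. In the limit, $Z$ has the following law.

| probability | value of $Z$ |
|---|---|
| $1-w-q_*w$ | $\log(1+q)$ |
| $q_*w$ | $\log(1+q)+\log p_*+O(1/N)$ |
| $q(1-w)$ | $\log\frac{N-1}{1+q_*}+\log(1+1/q)+O(1/N)$ |
| $w-q(1-w)$ | $\log\frac{N-1}{1+q_*}$ |

The first value is $O(p)$ and the second is $O(1)$. The last two are $L+O(1)$ whenever they have positive probability. Hence $\mathbb EZ=wL+O(p)$ and $\mathbb EY^2=O(p)$. Finally,

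$$\Theta=\mathbb EY^2/L-\mathbb EY=w\log p+w\varphi(q_*)+(1-w)\varphi(q)+O(p/L)=\Gamma(w)+O(p/L).\qquad∎$$

**Claim 5 (A noisy simplex).** *If $N<L$, such laws exist.*

*Proof of Claim.* Here $p\le Le^{-L}$. Let $E=\mathbb Ce\oplus E_1$ with $\dim E_1=N-1$. Let $e_x\in E_1$ be the unit vertices of a regular simplex centred at $0$. Put $b=1-w-q_*w$ and $\xi=q_*w/(N-1)$, and define

$$N\rho_x=|\psi_x\rangle\langle\psi_x|+\xi1_{E_1},\qquad\psi_x=\sqrt b\,e+\sqrt w\,e_x.$$

Then $\sigma$ equals $b$ on $e$ and $(1+q_*)w/(N-1)$ on $E_1$.

On the span of $e$ and $e_x$, the matrix $N\rho_x$ has trace $b+w+\xi$ and determinant $b\xi$. Its eigenvalues there are $b+w+O(p^2)$ and $\xi(1+O(p))$. The top eigenvector has squared component $w+O(p^2)$ along $e_x$. All other eigenvalues equal $\xi$. So $Z$ has the following law.

| probability | value of $Z$ |
|---|---|
| $1-O(p)$ | $w+O(p^2)$ |
| $w+O(p^2)$ | $\log\frac{N-1}{(1+q_*)w}+O(p)$ |
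| $q_*w+O(p^2)$ | $\log p_*+O(p)$ |
| $O(p^2)$ | $O(L)$ |

This gives $\mathbb EZ=wL+O(p)$ and $\Theta=w\log(p/w)+\kappa w-w+O(p/L)$, which is (9). ∎

This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* By Lemma 1(ii), $V_N$ is largest at $k=\ell/2$. There $p\to\frac12$ and $L=\ell+O(1)$, so $V_N(\ell/2)=\ell^2/4+\kappa\ell+O(\ell^{2/3})$. This proves (a), and (b) follows from Lemma 1(iii).

For (c), use $v/m=L-1+o(1)$ and $m=p(L+1+o(1))$. ∎

### 3.2 No finite adversary is slowest

The proof plays a logarithmic singularity against duality. Singularities of this kind are used in [Sid21], and in [AS26] to show that squashed entanglement need not be attained in finite dimension.

*Proof of Theorem 2.* Suppose a source attains $V_N(k)$. Since $T$ is concave and $k$ is an interior point, this source maximizes $\mathbb ES^2-\beta\,\mathbb ES$ among all sources, for some real $\beta$.

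We first show that every $\rho_x$ has the same rank as $\sigma$. Replace $\rho_x$ by $(1-\eta)\rho_x+\eta\sigma/N$, which leaves $\sigma$ unchanged. As $\eta\to0$, zero eigenvalues become eigenvalues of exact order $\eta$, and the other eigenvalues move by $O(\eta)$. The matrix $\rho_x\log\rho_x$ changes by $O(\eta\log\frac1\eta)$. Indeed, its part on the small eigenvalues has that size, and the rest depends smoothly on $\eta$. So $\mathbb ES$ changes by $O(\eta\log\frac1\eta)$.

Now consider

$$\mathbb ES^2=\sum_x\operatorname{tr}\rho_x\log^2\rho_x-2\sum_x\operatorname{tr}(\rho_x\log\rho_x)\log\sigma+\operatorname{tr}\sigma\log^2\sigma.$$

If some $\rho_x$ has a zero eigenvalue, the first sum grows by at least a positive multiple of $\eta\log^2\eta$. All other changes are $O(\eta\log\frac1\eta)$. This contradicts maximality, so all the ranks equal $d=\operatorname{rank}\sigma$.

The dual source attains $V_N(\ell-k)$, so the same conclusion applies to it. But its matrices have rank $d$, while their sum $\bigoplus_x\rho_x$ has rank $Nd$. This is a contradiction. ∎

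### 3.3 Finite-length bounds

*Proof of Theorem 3.* Put $\theta=\log(2/\epsilon^2)$. We use the following bound from [TCR09], valid for $0<t\le1$, in which $S$ is the surprise of the whole state:

$$H_{\min}^\epsilon\ge-\tfrac1t\log\mathbb Ee^{-tS}-\theta/t.$$

For a product state, $S$ is distributed as the sum of the independent surprises $S_i=\ell-Z_i$.

Let $0<t<3/c$ and $\omega(z)=e^{tz}-1-tz$. The ratio $\omega(z)/z^2$ is increasing. So for $z\le c$, (4) gives $\omega(z)\le\omega(c)(c+2)g(z)/c^2$.

For $z\ge c$ we have $\omega'/\omega\le t+2/z\le1$, because $c\ge5$. So in this range $\omega(z)\le\omega(c)e^{z-c}$.

Let $\Delta_i$ be the deficiency of the $i$-th sample. By (3),

$$\log\mathbb Ee^{tZ_i}\le t\Delta_i+\big((c+2)\Delta_i+Nc^2e^{-c}\big)\frac{\omega(c)}{c^2}.$$

Since $\omega(c)/c^2\le t^2/(2(1-tc/3))$, summing over $i$ gives

$$H_{\min}^\epsilon\ge n(\ell-\Delta)-\frac{nWt}{2(1-tc/3)}-\frac\theta t.$$

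Choose $1/t=c/3+\sqrt{nW/(2\theta)}$. ∎

## 4 Conclusion

We found the worst-case variance of the surprise against quantum side information to second order, for large alphabets and for entropies near $0$ or $\log N$. For large alphabets, a quantum adversary doubles the additive constant that a classical adversary contributes to the standard deviation. Near full entropy it gains an unbounded factor.

We have not determined $V_N(k)$ exactly for fixed $N$ and $k$, even for a single bit. By Theorem 2, no source of finite dimension attains that value.

## A Proof of Lemma 4

Put $\tau_x=N\rho_x$ and let $\mathbb E_x$ be the uniform average over $x$. Then $\mathbb E_x\tau_x=\sigma$ and $\tau_x\le N\sigma$. Define

$$M_x=\int_0^\infty e^{-t\sigma}\,s\tau_x\,e^{-ts\tau_x}\,dt.$$

This matrix solves $\sigma M_x+sM_x\tau_x=s\tau_x$, and the matrix to be bounded is $\mathbb E_xM_x\sqrt{\tau_x}$.

**Operator norms.** Let $\theta\in\{0,\frac14\}$ and let $y,y'$ be unit vectors. By $\tau_x\le N\sigma$ and Cauchy–Schwarz,

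$$|\langle y,\sigma^{-\theta}M_x\tau_x^\theta y'\rangle|^2\le Ns^2\int_0^\infty t^{-2\theta}\|\sigma^{\frac12-\theta}e^{-t\sigma}y\|^2dt\int_0^\infty t^{2\theta}\|\tau_x^{\frac12+\theta}e^{-ts\tau_x}y'\|^2dt.$$

Evaluate each integral in the corresponding eigenbasis. Their product is at most $s^{-1-2\theta}$ times $\frac14$ for $\theta=0$, and times $\frac\pi8$ for $\theta=\frac14$. Hence

$$\|\sigma^{-\theta}M_x\tau_x^\theta\|\le\sqrt N\,s^{1/2-\theta}.\tag{10}$$

**Hilbert–Schmidt norms.** Put $B_x=\sqrt{\tau_x}-\sqrt\sigma$. Then

$$\mathbb E_x\|B_x\|_2^2=2-2\,\mathbb Ee^{-Z/2}\le\Delta.\tag{11}$$

Expanding in the two eigenbases and applying Cauchy–Schwarz, (11) and (3) gives

$$\mathbb E_x\|\tau_x^{1/4}B_x\sigma^{-1/4}\|_2^2=\mathbb E_x\sum_{\mu,\lambda}\big(\sqrt{N\lambda}-\sqrt\mu\big)^2\sqrt{\tfrac{N\lambda}\mu}\,\operatorname{tr}P_\mu Q_{x,\lambda}\le\sqrt{\Delta\,\mathbb E(e^{Z/2}-1)^2}\le\sqrt{(N+1)\Delta}.\tag{12}$$

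**Averaging.** Let $\bar M=\mathbb E_xM_x$. Since $\tau_x-\sigma=\sqrt{\tau_x}B_x+B_x\sqrt\sigma$, averaging the equation for $M_x$ gives

$$\sigma\bar M+s\bar M\sigma=s\big(\sigma-\mathbb E_xM_x\sqrt{\tau_x}B_x-\mathbb E_xM_xB_x\sqrt\sigma\big).$$

Work in an eigenbasis of $\sigma$, and let $\Lambda$ multiply the $(i,j)$ entry of a matrix by $s\sqrt{\mu_j}/(\mu_i+s\mu_j)$. Then

$$\mathbb E_xM_x\sqrt{\tau_x}=\bar M\sqrt\sigma+\mathbb E_xM_xB_x=\Lambda(\sigma)-\mathbb E_x\Lambda(M_x\sqrt{\tau_x}B_x)-\mathbb E_x\Lambda(M_xB_x\sqrt\sigma)+\mathbb E_xM_xB_x.$$

We bound the four terms in the Hilbert–Schmidt norm.

- The first has norm $s/(1+s)\le s$.
- For the second, $\mu_i+s\mu_j\ge\mu_i^{1/4}(s\mu_j)^{3/4}$ gives $\|\Lambda(A)\|_2\le s^{1/4}\|\sigma^{-1/4}A\sigma^{-1/4}\|_2$. By (10) and (12), its norm is at most $\sqrt{Ns}\,((N+1)\Delta)^{1/4}$.
- For the last two, use $\|\Lambda(A\sqrt\sigma)\|_2\le\|A\|_2$. By (10) and (11), each has norm at most $\sqrt{Ns\Delta}$.

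Since $\Delta\le N$, the sum is at most $s+4\sqrt{Ns}\,(N\Delta)^{1/4}$. ∎
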